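# THE WORST-CASE ACCURACY OF EXPONENTIAL PENALTY FUNCTIONS IN CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

Murphy's bound $m/s_k$ on the error of an exponential penalty trial solution uses nothing about the problem except the number $m$ of constraints. We determine how far it can be improved for convex programs with a compact feasible region, when the best of several trial solutions is kept. If these trial solutions are feasible, the worst-case error is found within a factor $4em$ for all parameters with $r_k$ and $r_k/s_k$ nondecreasing. For $r_k=k$, $s_k=k^\theta$, $0\le\theta<1$ and fixed $m$, it is found asymptotically, with its constant. The exponent is better than Murphy's and depends on $m$. For $\theta=0$, where $m/s_k$ does not tend to zero, the worst-case error when the first $K$ trial solutions are feasible is asymptotic to $e^{1-1/m}m^{-1}K^{-1/m}\log K$. If infeasible trial solutions are admitted and $m\ge2$, the worst-case shortfall in the objective is asymptotic to $(m-1)/\log K$ for $\theta=0$, and has Murphy's order $m/s_K$ for $0<\theta\le1$.

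---

We study the program

$$\underset{x\in\mathbb R^n}{\text{maximize}}\ f(x) \tag{1}$$

under the constraints

$$g_i(x)\le0,\qquad i=1,\dots,m, \tag{2}$$

and write $f^*$ for its optimal value. In the method of Murphy [7], the $k$th trial solution $x^k$ is an unconstrained maximizer of

$$F_k(x)=f(x)-\frac1{s_k}\sum_{i=1}^m e^{r_kg_i(x)}, \tag{3}$$

where $r_k\ge s_k\ge1$ and $r_k\to\infty$. Each of his three examples has $s_k=r_k^\theta$ for some $\theta\in[0,1]$. The case $\theta=0$ is the function of Allran and Johnsen [1].

Murphy proves that

$$f^*-f(x^k)\le m/s_k . \tag{4}$$

He also proves that the trial solutions are eventually feasible if $r_k/s_k\to\infty$ and the program is convex, continuously differentiable and strictly feasible, with a compact feasible region. These results pull in opposite directions. Slow growth of $s_k$ favors feasibility but weakens (4), and for $s_k=1$ the bound is the constant $m$.

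Much finer information is now available for individual problems. Cominetti and San Martín [3] describe the asymptotics of the exponential penalty trajectory of a linear program, and Auslender, Cominetti and Haddou [2] treat general penalties in convex programming. Weed [10] gives matching upper and lower bounds for the dual, entropic, penalty of a linear program in terms of the geometry of its polytope. Closest to (4) is the work of Li, Grigas and Atamtürk [6], who prove its counterpart for the softplus penalty and discuss tightness for one fixed choice of the parameters. For one trial solution, (4) is also tight up to a constant factor.

The method, however, produces many trial solutions, and a single convex program need not be bad for all of them. We ask for the best bound on the smallest error among them that, like (4), is independent of the problem data. We know of no earlier treatment of this question.

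Suppose that the program is convex with a compact feasible region, that $s_k=r_k^\theta$ with $0\le\theta<1$, and that $r_k$ increases with bounded ratios. We show that if $x^1,\dots,x^K$ are feasible, then for fixed $m$ the worst-case error of the best of them has the exact order

$$r_K^{-1/\nu_m}\log r_K,\qquad \nu_m=1+(1-\theta)+\dots+(1-\theta)^{m-1}. \tag{5}$$

For $\theta>0$ this raises the exponent of $1/s_K$ in (4) from $1$ to $1/(1-(1-\theta)^m)$, at the price of a logarithm. For $r_k=k$ we also find the asymptotic constant. In particular, for $r_k=k$ and $s_k=1$ the worst case is

$$(1+o(1))\,\frac{e^{1-1/m}}{m}\,K^{-1/m}\log K . \tag{6}$$

Feasibility plays no part in the proof of (4), but it is essential here. Without it, and for $m\ge2$, (6) becomes $(1+o(1))(m-1)/\log K$.

As is usual in worst-case analysis, the programs that establish the lower bounds depend on $K$. A fixed program may eventually converge faster, with constants that depend on its data.

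## Worst-Case Results

Let $S$ be the feasible region, $x^*$ an optimal solution, $g=(g_1,\dots,g_m)$ and $\rho_k=r_k/s_k$. We assume throughout that

(a) $f$ is concave and $g_1,\dots,g_m$ are convex, all finite on $\mathbb R^n$;

(b) $S$ is nonempty and compact;

(c) $r_k$ and $\rho_k$ are nondecreasing.

By (a) and (b), $\max_ig_i$ grows at least linearly at infinity, so trial solutions exist. For a finite nonempty set $J$ of iterations, let

$$U_m(J)=\sup\ \min_{k\in J}\,\bigl(f^*-f(x^k)\bigr). \tag{7}$$

The supremum is over all $n$, all programs with $m$ constraints satisfying (a) and (b), and all choices of trial solutions. Let $E_m(J)$ be the same supremum restricted to the cases in which $x^k\in S$ for every $k\in J$. Thus $E_m(J)$ is the best guarantee available to a user who has found the iterations in $J$ to be feasible. For $J=\{1,\dots,K\}$ we write $U_m(K)$ and $E_m(K)$.

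For $j\le k$ put

$$\delta(j,k)=\frac{\rho_j}{r_k}\Bigl(1+\log\frac{\rho_k}{\rho_j}\Bigr),\qquad 
\Delta_m(J)=\min_{k_0\le\dots\le k_m}\ \max_{1\le l\le m}\delta(k_{l-1},k_l), \tag{8}$$

where the chain $k_0,\dots,k_m$ is taken in $J$.

**Theorem 1** Under (a), (b) and (c), for every $m$ and $J$,

$$e^{-1}\Delta_m(J)\le E_m(J)\le4m\,\Delta_m(J). \tag{9}$$

Since $\delta(k,k)=1/s_k$, a constant chain recovers the order of (4). The gain comes from chains of $m+1$ distinct iterations. For example, when $s_k=1$, any $m+1$ feasible trial solutions with sufficiently separated values of $r_k$ guarantee a prescribed accuracy. No set of $m$ of them guarantees an error below $1/e$.

The lower bound comes from an example in one variable:

$$\text{maximize }\epsilon x\quad\text{subject to}\quad b_ix\le0,\quad i=1,\dots,m, \tag{10}$$

with $\epsilon>0$ and $b_i>0$. Write $\phi_k(b)=\rho_kbe^{-r_kb}$. Then $F_k'(-1)=\epsilon-\sum_i\phi_k(b_i)$. If this is nonpositive, then $x^k\le-1$, so $x^k$ is feasible and has error at least $\epsilon$. Adding $\max(0,-x-M)^2$ to $g_1$, with $M$ large, makes $S$ compact without moving the trial solutions for $k\in J$. Hence

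$$E_m(J)\ge\min_{k\in J}\sum_{i=1}^m\phi_k(b_i). \tag{11}$$

To treat all programs, we replace them by convex sets. Call $C\subset\mathbb R^m$ *admissible* if it is compact and convex and contains $0$. For such a set let

$$W(r)=\min_{a\in C}\sum_{i=1}^me^{-ra_i},\qquad r\ge0. \tag{12}$$

This is the minimum of the convex function $\sum e^{-y_i}$ over $y\in rC$. Therefore $W$ is convex and nonincreasing, and $W(0)=m$. For $r>0$ the minimizer $a=a(r)$ is unique. By Danskin's envelope theorem [4], $W$ is then differentiable, and

$$G(r):=-W'(r)=\sum_ia_ie^{-ra_i}=\max_{b\in C}\sum_ib_ie^{-ra_i}. \tag{13}$$

The last equality is the optimality condition for (12). The function $G$ is nonnegative and nonincreasing.

The next lemma retains only the values of a program at finitely many points. This idea is borrowed from the performance estimation method of Drori and Teboulle [5].

**Lemma 1** We have

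$$U_m(J)=\sup_C\ \min_{k\in J}\rho_kG(r_k), \tag{14}$$

where $C$ ranges over the admissible sets. The same formula gives $E_m(J)$ when $C$ ranges over the admissible subsets of $\mathbb R^m_+$. Neither value changes if the programs are required to be continuously differentiable and strictly feasible.

**Proof** Let $\Phi_k(t,a)=t+s_k^{-1}\sum_ie^{-r_ka_i}$.

Take a program with $\epsilon=\min_{k\in J}(f^*-f(x^k))>0$. Let $Z\subset\mathbb R^{1+m}$ be the convex hull of $0$ and the points
$$z^k=(f^*-f(x^k),\,-g(x^k)),\qquad k\in J.$$
If $(t,a)\in Z$, the corresponding convex combination $x$ of $x^*$ and the $x^k$ satisfies $f^*-f(x)\le t$ and $g(x)\le-a$. Hence
$$\Phi_k(t,a)\ge f^*-F_k(x)\ge f^*-F_k(x^k)=\Phi_k(z^k),$$
so $z^k$ minimizes $\Phi_k$ on $Z$.

Let $C=\{a:(t,a)\in Z\text{ for some }t\le\epsilon\}$. This set is admissible, and it lies in $\mathbb R^m_+$ if the trial solutions are feasible. Choose $t\le\epsilon$ with $(t,a(r_k))\in Z$, and let $0<\lambda<1$. The segment from $\lambda(t,a(r_k))$ to $z^k$ contains a point with first coordinate $\epsilon$, and $\Phi_k$ is nonincreasing along this segment. Thus
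$$\epsilon+W(r_k)/s_k\le\lambda\epsilon+W(\lambda r_k)/s_k .$$
Letting $\lambda\uparrow1$ gives $\epsilon\le\rho_kG(r_k)$.

Conversely, let $C$ be admissible and $0<\epsilon<\min_{k\in J}\rho_kG(r_k)$. Choose $\eta>0$ with $\epsilon<\rho_ke^{-r_k\eta}G(r_k)$ for all $k\in J$. With $\mathbf 1=(1,\dots,1)$, let
$$Z=\{\lambda(\epsilon,a+\eta\mathbf 1):a\in C,\ 0\le\lambda\le1\}.$$
For fixed $\lambda$, the minimum of $\Phi_k$ is $\lambda\epsilon+e^{-\lambda r_k\eta}W(\lambda r_k)/s_k$. Its derivative in $\lambda$ is at most $\epsilon-\rho_ke^{-r_k\eta}G(r_k)<0$. So the unique minimizer of $\Phi_k$ on $Z$ is $z^k=(\epsilon,a(r_k)+\eta\mathbf 1)$.

For $x=(t,a)$ let $d(x)$ be the distance to $Z$, and set

$$f(x)=-t-Md(x)^2,\qquad g_i(x)=d(x)^2-a_i . \tag{15}$$

This program satisfies (a) and (b) and is continuously differentiable. The point $(0,\tau\mathbf 1)$ is strictly feasible for small $\tau>0$, and $f^*\ge f(0)=0$.

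We have $-F_k\ge\Phi_k+Md^2$, with equality on $Z$, and also $\Phi_k\ge-d$. Therefore $d(x^k)\to0$ and $x^k\to z^k$ as $M\to\infty$. In the limit every error is at least $\epsilon$. If $C\subset\mathbb R^m_+$, then $g_i(z^k)\le-\eta$, so the trial solutions for $k\in J$ are feasible when $M$ is large. ∎

**Proof of Theorem 1** Write $\Delta=\Delta_m(J)$. For $j\le k$, substitution shows that $\phi_k(\Delta/\rho_j)\ge\Delta/e$ exactly when $\delta(j,k)\ge\Delta$. Note that $\delta(j,j)\ge\Delta$ for $j\in J$.

Start from $j_0=\min J$. As long as possible, let $j_l$ be the first $k>j_{l-1}$ in $J$ with $\delta(j_{l-1},k)<\Delta$. By (8), this process stops before $j_m$ is defined. Every $k\in J$ satisfies $\delta(j_l,k)\ge\Delta$ for the last $j_l\le k$. Using the numbers $\Delta/\rho_{j_l}$ in (11), with repetitions if needed, gives the lower bound.

For the upper bound, fix a chain $k_0\le\dots\le k_m$ that attains the minimum in (8). We claim that

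$$p<q\ \text{ and }\ b\ge\Delta/\rho_{k_p}\quad\Longrightarrow\quad\phi_{k_q}(b)\le\Delta/e. \tag{16}$$

Indeed, with $j=k_{q-1}$ and $k=k_q$, we have $b\ge\delta(j,k)/\rho_j\ge1/r_k$. The function $\phi_k$ decreases beyond $1/r_k$, and its value at $\delta(j,k)/\rho_j$ is $\delta(j,k)/e$.

Now let $C\subset\mathbb R^m_+$ be admissible, $C\ne\{0\}$. Discard the coordinates that vanish on $C$, since they do not affect $G$. Let $\bar a$ maximize $\sum\log a_i$ on $C$, as in Sonnevend's analytic center [9]. Its optimality condition gives $\sum a_i/\bar a_i\le m$ for all $a\in C$.

Put $b=\bar a/2$ and $a=a(r_k)$, and split the sum $\rho_kG(r_k)=\sum\rho_ka_ie^{-r_ka_i}$. By (13), the terms with $a_i\le b_i$ contribute at most $\frac12\rho_kG(r_k)$. Each other term is at most $2\phi_k(b_i)a_i/\bar a_i$. Hence

$$\rho_kG(r_k)\le4m\max_i\phi_k(b_i). \tag{17}$$

Suppose that $\rho_kG(r_k)>4m\Delta$ throughout $J$. Then each of the $m+1$ positions $l$ in the chain has an index $i$ with $\phi_{k_l}(b_i)>\Delta$. Two positions $p<q$ share an index. The first gives $\rho_{k_p}b_i>\Delta$, and the second then contradicts (16). Lemma 1 completes the proof. ∎

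When $s_k=r_k$, the order of (4) cannot be improved. Since $ae^{-ra}\le1/(er)$, Lemma 1 gives, for all parameters,

$$E_m(K)\le U_m(K)\le\frac m{es_K}. \tag{18}$$

If $s_k=r_k$, then (11) with every $b_i=1/r_K$ shows that equality holds.

From here on, for $0\le\theta<1$, we write $\beta=1-\theta$ and

$$\nu_0=0,\qquad\nu_l=1+\beta\nu_{l-1},\qquad\text{so that}\quad\theta\nu_l=1-\beta^l. \tag{19}$$

The symbol $\asymp$ means that the ratio of the two sides stays between positive constants.

**Corollary 1** Let $s_k=r_k^\theta$ with $0\le\theta<1$, and let $r_{k+1}/r_k$ be bounded. For fixed $m$ and $k'$, as $K\to\infty$,
$$E_m(\{k',\dots,K\})\asymp r_K^{-1/\nu_m}\log r_K .$$

**Proof** Put $R=r_K^{1/\nu_m}$. For large $K$ there is a chain from $k'$ to $K$ with $r_{k_l}\asymp R^{\nu_l}$. By (19), each $\delta(k_{l-1},k_l)$ is $O(R^{-1}\log R)$. Theorem 1 gives the upper bound.

For the lower bound take $b_l=\beta^mR^{-\nu_l}\log R$ in (11). At both $r=R^{\nu_{l-1}}$ and $r=R^{\nu_l}$, (19) gives
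$$r^\beta b_le^{-rb_l}\ge(1-o(1))\beta^mR^{-1}\log R.$$
The left side is log-concave in $r$, so the inequality holds between these points. The $m$ intervals cover $[1,r_K]$. ∎

Murphy's Theorem 5 bounds $|x^k-x^*|$ by a multiple of $s_k^{-1/2}$ when $f$ is strongly concave. The corresponding worst case for the best trial solution is also determined by $\Delta=\Delta_m(J)$.

**Corollary 2** Let $\mu>0$. Among the programs for which $f+\frac\mu2|x|^2$ is concave and $x^k\in S$ for all $k\in J$, the supremum of $\min_{k\in J}|x^k-x^*|$ lies between $\sqrt{\Delta/(e\mu)}$ and $\sqrt{8m\Delta/\mu}$.

**Proof** The upper bound follows from $\frac\mu2|x-x^*|^2\le f^*-f(x)$ on $S$. For the lower bound, let $\tau=\sqrt{\Delta/(e\mu)}$, $f(x)=-\frac\mu2x^2$ and $g_i(x)=b_ix/\tau$, where the $b_i$ are those used for the lower bound in Theorem 1. Then
$$F_k'(-\tau)=\mu\tau-\tau^{-1}\sum_i\phi_k(b_i)\le0,$$
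so $x^k\le-\tau$ while $x^*=0$. Make $S$ compact as in (10). ∎

We next use the fact that $W$ can fall by at most $m$. If $k^-$ denotes the predecessor of $k$ in $J$, with $r_{k^-}=0$ for the first element, then

$$\sum_{k\in J}(r_k-r_{k^-})G(r_k)\le m-W(r_{\max J})\le m. \tag{20}$$

Murphy's two convergence theorems require either that strictly feasible points be dense in $S$ or that $s_k\to\infty$. He gives a nonconvex example in which convergence fails when both conditions are dropped. In the convex case neither is needed.

**Corollary 3** Under (a), (b) and (c), every limit point of the trial solutions is optimal.

**Proof** If $r_k$ at least doubles from each element of $J$ to the next, then (14), (20) and $s_k\ge1$ give $U_m(J)\le2m/|J|$. Every infinite set of iterations contains arbitrarily large sets of this kind. Hence $\liminf f(x^k)\ge f^*$. Limit points are feasible as in [7, Lemma 1], because $F_k(x^k)\ge f^*-m$ while $e^{r_k\tau}/s_k\to\infty$ for each $\tau>0$. ∎

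For $r_k=k$ and $s_k=1$, the factor $m$ in (9) can be removed, leaving only absolute constants.

**Theorem 2** Let $r_k=k$, $s_k=1$, $m\ge1$, $K\ge2$ and $N=K^{1/m}$. Then

$$\frac1{13\log N}\le E_m(K)\le\frac1{\log N}\qquad\text{if }N\le e, \tag{21}$$

$$\frac{\log N}{2N}\le E_m(K)\le\frac{e^3\log N}{N}\qquad\text{if }N\ge e. \tag{22}$$

**Proof** Here $\phi_k(b)=te^{-t}$ with $t=kb$. If $N\ge e$, take $b_i=N^{-i}\log N$ in (11). For $N^{i-1}\le k\le N^i$ we have $N^{-1}\log N\le kb_i\le\log N$. On this interval $te^{-t}\ge e^{-1/e}N^{-1}\log N$.

If $N\le e$, take $b_i=N^{-i}$. The intervals $[\log kb_i,\ \log kb_i+\log N]$ cover $[\log k-\log K,\ \log k]$, whose intersection with $[-1,1]$ has length at least $\log2$. So at least $\log2/\log N$ of the numbers $kb_i$ lie in $[e^{-2},e]$, where $te^{-t}>0.118$. This proves both lower bounds.

Now let $C\subset\mathbb R^m_+$ be admissible, with $\epsilon=\min_{k\le K}kG(k)>0$. By (20), $\epsilon\le m/\log K=1/\log N$. This settles the upper bounds for $N\le e^3$. For $N>e^3$ it shows that $L=\log(1/\epsilon)>1$.

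Let $A_i=\max_{a\in C}a_i$. Fix $k\le K$, and put $v_i=e^{-ka_i(k)}$ and
$$\Gamma=kG(k)=\sum_iv_i\log(1/v_i)\ge\epsilon .$$
The $i$th term of this sum is at most $\Gamma$ and at most $kA_i$. Moreover, (13) gives $v_ikA_i\le\Gamma$, and the function $v\max(1,\log(1/v))$ is nondecreasing. So the $i$th term is at most $\Gamma\psi(kA_i)$, where $\psi(0)=0$ and
$$\psi(t)=\min\Bigl\{1,\ \frac t\epsilon,\ \frac{\max(1,\log(t/\epsilon))}t\Bigr\}.$$
Hence $1\le\sum_i\psi(kA_i)$. Divide by $k$ and sum over $k\le K$. Since $\psi(t)/t$ is nonincreasing,
$$\log K\le m\int_0^\infty\frac{\psi(t)}t\,dt\le m\bigl(1+\log(L/\epsilon)+2\bigr).$$
The three terms bound the integrals over $(0,\epsilon)$, $(\epsilon,L)$ and $(L,\infty)$. Thus $\epsilon\le e^3L/N$. Either $\epsilon\le1/N$ or $L\le\log N$, and (22) follows in both cases. ∎

We now find the asymptotic constant. For this we use a set $C$ with curved faces, in place of example (10). Put $\xi=\beta^{-1/\theta}$, with $\xi=e$ when $\theta=0$, and define

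$$c_1=\beta,\qquad c_{l+1}=\beta^{l+1}(\xi c_l)^\beta . \tag{23}$$

**Theorem 3** Let $r_k=k$ and $s_k=k^\theta$ with $0\le\theta<1$. For fixed $m$, as $K\to\infty$,

$$E_m(K)\sim\frac1{\nu_m}\Bigl(\frac{c_m}K\Bigr)^{1/\nu_m}\log K. \tag{24}$$

For $\theta=0$ this is (6).

**Proof** The idea is that, in the worst case, the constraints drop out of the penalty one at a time, at widely separated iterations $T_1,\dots,T_m$. The error can be small only while one constraint is dropping out and the next is taking over, and we analyze these transitions.

For small $\epsilon>0$ put $L=\log(1/\epsilon)$ and

$$\alpha_1=\epsilon,\qquad T_l=\frac{\beta^lL}{\alpha_l},\qquad\alpha_{l+1}=\frac{\epsilon}{(\xi T_l)^\beta},\qquad\sigma_l=\epsilon T_l^\theta . \tag{25}$$

By (19) and (23), as $\epsilon\to0$,

$$T_l=c_l(L/\epsilon)^{\nu_l},\qquad\sigma_l=\epsilon^{\beta^l+o(1)},\qquad T_l=o(T_{l+1}),\qquad\alpha_{l+1}=o(\alpha_l). \tag{26}$$

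The right side of (24) is the asymptotic solution $\epsilon$ of $T_m=K$. We also use $\ell(t)=\int_1^ty^{-\beta}dy$, and note that $\ell(\xi)=\xi^\theta$ and $\xi\ge e$.

*Upper bound.* For each $K$ choose an admissible $C\subset\mathbb R^m_+$ such that
$$\epsilon:=\min_{k\le K}k^\beta G(k)\sim E_m(K).$$
By Corollary 1, $L\sim\nu_m^{-1}\log K$ and $K\asymp T_m$. It suffices to prove $K\le(1+o(1))T_m$.

Order the coordinates so that the numbers $A_i=\max_{a\in C}a_i$ are nonincreasing, and put
$$B_i=\Bigl(\sum_{j\le i}1/A_j\Bigr)^{-1},\qquad D_i=\sum_{j>i}A_j,$$
with $B_i=0$ if $A_i=0$. Averaging points that attain $A_1,\dots,A_i$, with weights $B_i/A_j$, gives a point of $C$ whose first $i$ coordinates are at least $B_i$. Hence $W(r)\le m-i+me^{-rB_i}$, and this is trivial if $B_i=0$. From $e^{-y}\ge1-y$ we also get $W(r')\ge m-i-r'D_i$.

For $t\le K$ we have $G(t)\ge\epsilon\lceil t\rceil^{-\beta}$. Therefore, if $r<r'\le K$ and $r\to\infty$,

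$$(1-o(1))\,\epsilon r^\theta\ell(r'/r)\le W(r)-W(r')\le me^{-rB_i}+r'D_i. \tag{27}$$

It follows that, for $1\le l<m$, $1\le i\le m$ and $y>0$, along any subsequence of values of $K$,

$$\liminf B_i/\alpha_l\ge y\quad\Longrightarrow\quad\liminf D_i/\alpha_{l+1}\ge y^\beta. \tag{28}$$

To see this, take $0<y'<y$, $r=T_l/y'$ and $r'=\xi r=o(K)$. By (25) and (26), $e^{-rB_i}=o(\sigma_l)$, while the left side of (27) has order $\sigma_l$. So
$$D_i\ge(1-o(1))\,\epsilon(\xi r)^{-\beta}=(1-o(1))\,(y')^\beta\alpha_{l+1}.$$

We apply (28) three times. First, $D_0\ge G(1)\ge\alpha_1$ and $B_i\ge A_i/m\ge D_{i-1}/m^2$. By induction, $\liminf A_i/\alpha_i>0$ for every $i$.

Second, $A_{i+1}/A_i\to0$ for every $i<m$. Otherwise $\liminf B_{i+1}/\alpha_i>0$ along a subsequence. The same induction would then lead to $\liminf B_m/\alpha_{m-1}>0$ and to $\liminf D_m/\alpha_m>0$, although $D_m=0$. Consequently $B_i\sim A_i\sim D_{i-1}$.

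Third, these equivalences let us run the induction with $y=1$, which gives $\liminf B_m/\alpha_m\ge1$.

Suppose that $K\ge(1+2\eta)T_m$ along a subsequence, for some $\eta>0$. Use (27) with $i=m$, $r=(1+\eta)T_m$ and $r'=(1+2\eta)T_m$. The left side has order $\sigma_m$ and the right side is $o(\sigma_m)$. This contradiction proves the upper bound.

*Lower bound.* Fix $0<\eta<1$ and choose $\epsilon$ so that $(1-\eta)T_m=K$. Define
$$h(y)=\begin{cases}1,&0\le y\le1/\xi,\\ \xi^\beta y\,\ell(1/y),&1/\xi\le y\le1.\end{cases}$$
The second expression has value $1$ and derivative $0$ at $1/\xi$, and its second derivative is $-\beta\xi^\beta y^{\beta-2}$. So $h$ is differentiable, concave and nonincreasing, with $h(1)=0$. The set

$$C=\{(\alpha_1y_1,\dots,\alpha_my_m):\ y\in[0,1]^m,\ \ y_{i+1}\le h(y_i)\text{ for }i<m\} \tag{29}$$

is an admissible subset of $\mathbb R^m_+$. We show that

$$r^\beta G(r)\ge\Bigl(\frac{1-\eta}{1+\eta}-o(1)\Bigr)\epsilon\qquad\text{uniformly for }1\le r\le K. \tag{30}$$

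The point with $y_i=1$ and all other $y_j=0$ belongs to $C$. By (13),
$$r^\beta G(r)\ge r^\beta\alpha_ie^{-r\alpha_i}.$$
The right side is log-concave in $r$. It equals $(1-o(1))\epsilon$ at $r=\xi T_{i-1}$, where we read $\xi T_0$ as $1$. It equals $\epsilon^{1-\eta\beta^i+o(1)}$ at $r=(1-\eta)T_i$. So (30) holds between these two points.

There remain the intervals $[(1-\eta)T_i,\xi T_i]$ with $i<m$. Fix $t>1$ and put $r=tT_i$. Uniformly on $C$,

$$\sum_je^{-ra_j}=\sum_{j<i}e^{-r\alpha_jy_j}+\epsilon^{\beta^ity_i}+m-i-\sigma_i\bigl(t\xi^{-\beta}y_{i+1}+o(1)\bigr). \tag{31}$$

Let $\tau>0$ be small. If $y_i\le1/t-\tau$, then $\epsilon^{\beta^ity_i}/\sigma_i\to\infty$. Otherwise $y_{i+1}\le h(1/t-\tau)$. This bounds (31) from below.

For a bound on its minimum from above, take $y_j=1/\xi$ for $j<i$, $y_i=1/t+\tau$, $y_{i+1}=h(y_i)$, and the remaining $y_j=0$. This point lies in $C$. Since $r\alpha_j/L\to\infty$ for $j<i$, the first two terms of (31) are then $o(\sigma_i)$. Letting $\tau\downarrow0$, we obtain

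$$\frac{m-i-W(tT_i)}{\sigma_i}\ \longrightarrow\ t\xi^{-\beta}h(1/t)\qquad\text{for every }t>1. \tag{32}$$

The limit is differentiable and equals $\ell(t)$ for $t\le\xi$. When differentiable concave functions converge pointwise on an open interval to a differentiable function, their derivatives converge uniformly on compact subsets [8, Theorem 25.7]. Hence $T_iG(tT_i)/\sigma_i\to t^{-\beta}$ uniformly for $1+\eta\le t\le\xi$. This says that $r^\beta G(r)\sim\epsilon$ on that range. Monotonicity of $G$ then gives (30) for $1-\eta\le t\le1+\eta$.

Finally, $\epsilon=L\bigl((1-\eta)c_m/K\bigr)^{1/\nu_m}$ and $L\sim\nu_m^{-1}\log K$. Apply Lemma 1 and let $\eta\downarrow0$. ∎

Murphy remarks that (4) holds for infeasible trial solutions too. The improved exponents do not extend to them once there are two constraints. Note that $U_m$ measures only the shortfall in the objective, and not the violation of the constraints.

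**Theorem 4** Let $r_k=k$, $s_k=k^\theta$ and $m\ge2$. If $\theta=0$ and $m$ is fixed, then as $K\to\infty$,

$$U_m(K)\sim\frac{m-1}{\log K}. \tag{33}$$

If $0<\theta<1$, there is a constant $c(\theta)>0$ such that, for all $m,K\ge2$,

$$c(\theta)\frac m{s_K}\le U_m(K)\le\frac m{es_K}. \tag{34}$$

**Proof** The upper bound in (34) is (18). For the upper bound in (33), let $C$ be admissible and $\epsilon=\min_{k\le K}kG(k)$. Let $j$ be the last index in $\{0,\dots,K\}$ with $W(j)>1$. By (20),
$$\epsilon\log(j+1)\le m-1.$$
For $j<k\le K$ we have $W(k)\le1$, so $a(k)\ge0$. Replacing $C$ by $C\cap\mathbb R^m_+$ therefore leaves these values $G(k)$ unchanged.

Put $P=\lceil(\log K)^2\rceil$. If $(j+1)P^m\le K$, then Lemma 1 and Theorem 1, with the chain $k_l=(j+1)P^l$, give
$$\epsilon\le4m(1+\log P)/P=o(1/\log K).$$
Otherwise $\log(j+1)\ge(1-o(1))\log K$. In both cases $\epsilon\le(m-1+o(1))/\log K$, uniformly in $C$.

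For the lower bounds we construct a set $C$ with a prescribed function $W$. Fix $0<\eta<1/2$. For $1\le r\le K$ let
$$V(r)=m-\eta-\epsilon\ell(r),\qquad\gamma(r)=\epsilon r^\theta/V(r).$$
We require

$$V(K)\ge1+\eta,\qquad\epsilon K^\theta\le\gamma_0, \tag{35}$$

where $\gamma_0>0$ is sufficiently small in terms of $m$, $\eta$ and $\theta$.

For $z>0$ let $p=(e^z,1,\dots,1)/(e^z+m-1)$ and $H(z)=-\sum p_i\log p_i$. Then $H'(z)=-zp_1(1-p_1)<0$, and $H$ decreases from $\log m$ to $0$. Define $z(r)$ by
$$H(z(r))=\log V(r)+\gamma(r).$$
By (35), $z(r)$ stays in a compact subset of $(0,\infty)$ that depends only on $m$ and $\eta$. Differentiation gives $rz'H'(z)=-\gamma(\beta-\gamma)$. For small $\gamma_0$ we therefore have

$$0\le rz'(r)\le z(r). \tag{36}$$

Write $p(r)$ for the vector belonging to $z(r)$, and put
$$b_i(r)=-r^{-1}\log\bigl(V(r)p_i(r)\bigr).$$
Let $C$ be the convex hull of $0$ and the curve $b(r)$, $1\le r\le K$. By construction,

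$$\sum_ie^{-rb_i}=V,\qquad\sum_ib_ie^{-rb_i}=V\gamma/r=\epsilon r^{-\beta}=-V'. \tag{37}$$

Differentiating the first identity and using the second gives $p(r)\cdot b'(r)=0$. Since $b_1-b_2=-z/r$ and $b_2=\dots=b_m$,
$$p(r)\cdot b'(t)=\bigl(p(r)-p(t)\bigr)\cdot b'(t)=\bigl(p_1(r)-p_1(t)\bigr)\frac{z(t)-tz'(t)}{t^2}.$$
By (36), this is nonnegative for $t<r$ and nonpositive for $t>r$. Also $p(r)\cdot b(r)>0$. Hence $b(r)$ maximizes $p(r)\cdot a$ over $a\in C$, which is the optimality condition for (12). So $a(r)=b(r)$, and (37) gives $r^\beta G(r)=\epsilon$ on $[1,K]$. By Lemma 1, $U_m(K)\ge\epsilon$.

If $\theta=0$, then $\epsilon=(m-1-2\eta)/\log K$ satisfies (35) for large $K$. Letting $\eta\downarrow0$ proves (33).

If $\theta>0$, first take $m=2$, $\eta=1/4$ and $\epsilon=\min(\gamma_0,\theta/2)K^{-\theta}$, which satisfies (35). For general $m$, repeat each of the two coordinates $\lfloor m/2\rfloor$ times, and add a zero coordinate if $m$ is odd. This multiplies $G$ by $\lfloor m/2\rfloor$ and proves (34). ∎

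Finally, the trial Lagrange multipliers $u_i^k=\rho_ke^{r_kg_i(x^k)}$ of [7] let the user recognize an accurate trial solution. By the optimality condition for (3), $x^k$ maximizes $f-u^k\cdot g$. Weak duality therefore gives the computable bound
$$f^*-f(x^k)\le\Gamma_k:=-u^k\cdot g(x^k).$$
For fixed $m$, this bound has the same worst-case order as the error itself.

**Theorem 5** Under (a), (b) and (c), if $x^k\in S$ for all $k\in J$, then

$$\min_{k\in J}\Gamma_k\le2m^2\Delta_m(J). \tag{38}$$

**Proof** Suppose not. Write $\Delta=\Delta_m(J)$ and $a^k=-g(x^k)\ge0$. Then
$$\omega_k:=\max_iu_i^ka_i^k\ge\Gamma_k/m>2m\Delta\qquad(k\in J).$$
In a chain attaining the minimum in (8), two positions $p<q$ share a maximizing index $i$. Put $j=k_p$ and $k=k_q$. Since $x^j$ and $x^k$ maximize their respective Lagrangians,
$$u^j\cdot a^k+u^k\cdot a^j\le\Gamma_j+\Gamma_k\le2m\max(\omega_j,\omega_k).$$
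All terms on the left are nonnegative, so
$$\rho_ja_i^k\ge u_i^ja_i^k=\frac{\omega_j\omega_k}{u_i^ka_i^j}\ge\frac{\min(\omega_j,\omega_k)}{2m}>\Delta .$$
By (16), $\omega_k=\phi_k(a_i^k)\le\Delta/e$, a contradiction. ∎
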